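\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{{\mathrm T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tS}{\hat t_{y,\mathrm{SBLL}}}
\newcommand{\tO}{\tilde t_{y,\mathrm{SBLL}}}
\newcommand{\tC}{\hat t^{\,\circ}_{y,\mathrm{SBLL}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for additive
model-assisted survey estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Wang and Wang that the
studentized spline-backfitted local linear estimator of a finite
population total inherits the normal limit of its population-based
counterpart. Neither smoothing stage is linearized. One observation has
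so little influence on the fit that the fit is consistent in a
first-order Sobolev norm, and integration by parts then disposes of the
remainder. Design consistency follows at the same time. Asymptotic design
unbiasedness and attainment of the Godambe-Joshi bound follow once the
correction to the Horvitz-Thompson estimator is capped at $N\log N$, where
$N$ is the population size. An example shows that these two moment
statements are false without some safeguard.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Registers and remote sensing supply covariates for every unit of many
survey populations, while the study variable is seen only in a sample.
The Horvitz-Thompson (HT) estimator leaves these covariates unused. A
model-assisted estimator \citep{SSW92} uses them to predict the study
variable, and adds the HT estimator of the total prediction error to the
total of the predictions. The difficulty in its theory is that one sample
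serves both to fit the predictions and to correct them.

Breidt and Opsomer \citep{BO00} overcame this difficulty for local
polynomial regression by Taylor linearization. Penalized splines and
semiparametric models were treated in \citep{BCO05,BOJR07}; see
\citep{BO17} for a review. For additive models, Wang and Wang \citep{WW11}
adapted the two-stage smoother of \citep{WY07} to obtain the
spline-backfitted local linear (SBLL) estimator. Their central result,
Theorem 3 of \citep{WW11}, transfers asymptotic normality from an
``oracle'' estimator, fitted to the whole population, to the studentized
SBLL estimator. Its proof linearizes each of the two stages, draws on
lemmas of \citep{BO00,WY07}, and rests on two further theorems, on the
mean squared error and its estimation, whose proofs are deferred to a
separate document.

We know of no other proof of this result. More recent general theories
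handle the double use of the sample by cross-fitting \citep{ADHT26},
which changes the estimator, or by stability and complexity conditions on
the fit \citep{GB23,SLLZ26}. Those conditions would still have to be
verified for the SBLL smoother, and the designs in \citep{SLLZ26} are
required to be strongly Rayleigh.

The proof given here has two steps. First, with $J$ knots and bandwidth
$h$, a unit change in one response moves the fit \emph{and its
derivative} by $O\{J/(Nh)\}$, outside a set of samples of small
probability. This crude bound is $o(N^{-1/2})$, which is enough to make
the fit consistent in a Sobolev norm. Second, integration by parts bounds
the effect of the fitting error on the estimated total by that norm times
a discrepancy of the sample, of order $N^{1/2}$. The bound holds sample by
sample, so the dependence between the fit and the sample never has to be
analyzed. The oracle is the special case of a census and needs no
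separate argument.

The ingredients have precedents. The second step is an $L^2$
Koksma-Hlawka inequality \citep{H98}. It is close to the way Andrews
\citep{A91} obtains stochastic equicontinuity for smooth functions. A
bound of the same kind, for a fixed study variable, is used to construct
sampling designs in \citep{RPRD26}, following Grafstr\"om and Prentius.
The Gram matrix argument is standard in series estimation \citep{N97}, as
are bounds on local polynomial weights \citep[Section 1.6]{T09}. Our
contribution is the influence bound for the two-stage fit and its use in
place of linearization. Apart from textbook facts, the only result quoted
without proof is Bennett's inequality in Hilbert space \citep{P94}.

Section 2 defines the model and the estimator. Section 3 lists the
assumptions and states the theorems, numbered as in \citep{WW11}.
Section 4 contains closing comments. The asymptotic results are proved in
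the Appendix, which ends with the counterexample.

\section{Superpopulation Model and the SBLL Estimator}

Let $(\bx_i,y_i)$, $i\ge1$, be independent copies of $(\mathbf X,Y)$ under
a law $\xi$, where $\mathbf X\in[0,1]^d$, $d$ is fixed, and
\[
Y=m(\mathbf X)+\sigma(\mathbf X)\varepsilon,\qquad
m(\bx)=m(\mathbf 0)+\sum_{\alpha=1}^d m_\alpha(x_\alpha).
\]
Given $\mathbf X$, the error $\varepsilon$ has mean $0$ and variance $1$.
We normalize the components by $m_\alpha(0)=0$, which affects neither the
model nor the estimator, and write $e_i=y_i-m(\bx_i)$.

The population is $U_N=\{1,\dots,N\}$, and sums over $i$ or $j$ run over
$U_N$ unless stated otherwise. The target is $t_y=\sum_i y_i$. A sample
$s$ is selected by a fixed design $p_N$, which may depend on the $\bx_i$
but not on the errors. Let $I_i$ indicate that $i\in s$, and put
\[
\pi_i=E_pI_i,\quad \pi_{ij}=E_pI_iI_j,\quad
\Delta_{ij}=\pi_{ij}-\pi_i\pi_j,\quad w_i=I_i/\pi_i,\quad u_i=w_i-1 .
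\]
The sample size is $n_N=\sum_i\pi_i$ (the expected size, if the size is
random), and the HT estimator is $\hat t_y=\sum_iw_iy_i$.

For each $\alpha$, take $J$ interior knots in $[0,1]$. Let $\mathcal G$ be
the space of functions $b_0+\sum_\alpha q_\alpha(x_\alpha)$ in which each
$q_\alpha$ is continuous, linear between knots, and zero at $0$. The first
stage fits such a function to $y$ by least squares with weights $w_i$, and
forms
\[
\hat c_\alpha=\frac1N\sum_iw_iq_\alpha(x_{i\alpha}),\qquad
\hat y_{i\alpha}=y_i-\frac{\hat t_y}{N}
-\sum_{\beta\ne\alpha}\{q_\beta(x_{i\beta})-\hat c_\beta\}.
\]
The second stage is local linear smoothing. With $K_h(z)=h^{-1}K(z/h)$ and
$v\in\mathbb R^N$, let $(L_\alpha v)(t)$ be the intercept $a_0$ in the
minimizer of
\[
\sum_iw_i\{v_i-a_0-a_1(x_{i\alpha}-t)\}^2K_h(x_{i\alpha}-t).
\]
The SBLL fit and the SBLL estimator of \citep{WW11} are
\[
\hat m^*(\bx)=\frac{\hat t_y}{N}
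+\sum_{\alpha=1}^d(L_\alpha\hat y_\alpha)(x_\alpha),\qquad
\tS=\hat t_y-\sum_iu_i\hat m^*(\bx_i).
\]
Let $\tilde m^*$ be the same fit computed from the census, that is, with
all weights equal to $1$. The oracle estimator is
$\tO=\hat t_y-\sum_iu_i\tilde m^*(\bx_i)$.

\vskip .1in\noindent\textbf{Remark 1.}
On some samples the required least squares fits are not unique, and
\citep{WW11} leaves the estimator undefined. We allow any finite value
there. Statements about moments are sensitive to nearly singular samples
as well, and for those statements only we use
\[
\tC=\hat t_y+\psi_N(\tS-\hat t_y),
\]
where $\psi_N(z)$ is the point of $[-N\log N,N\log N]$ nearest to $z$. The
correction $\tS-\hat t_y$ turns out to be $O_p(N^{1/2})$, so $\tC=\tS$
with probability tending to one.

\section{Properties of the Estimator}

\subsection{Linearity and Calibration}

Identify a function with the vector of its values at the $\bx_i$, and let
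$\kappa=N^{-1}\sum_iw_i$. The normal equation for the spline intercept is
$\hat t_y/N=\kappa b_0+\sum_\alpha\hat c_\alpha$, and each $L_\alpha$
reproduces constants. Hence $\hat m^*=Ay$ for the linear map
\begin{equation}
Av=\sum_{\alpha=1}^dL_\alpha\Big(v-\sum_{\beta\ne\alpha}q_\beta\Big)
-(d-1)\kappa b_0,
\label{EQ:A}
\end{equation}
where $b_0+\sum_\beta q_\beta$ now denotes the spline fit to $v$.

\begin{theorem}
Whenever the fits are unique,
$\hat t_{x_\alpha,\mathrm{SBLL}}=\sum_ix_{i\alpha}$ for each $\alpha$.
\end{theorem}

\noindent\textbf{Proof.} For $v=x_\alpha$ the spline fit has
$q_\alpha=x_\alpha$ and all other terms zero. Thus
$Av=L_\alpha x_\alpha=x_\alpha$. \hfill$\square$

\subsection{Assumptions}

The symbols $P_p$, $E_p$, $\Var_p$, $O_p$ and $o_p$ refer to the design,
with the population held fixed. The symbol $E_\xi$ denotes expectation
over the errors given the $\bx_i$.

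\begin{enumerate}
\item[(A1)] \textit{$\mathbf X$ has a density $f$ on $[0,1]^d$ lying
between two positive constants.}
\item[(A2)] \textit{Each $m_\alpha$ belongs to $C^2[0,1]$.}
\item[(A3)] \textit{The function $\sigma$ lies between two positive
constants, and $E(|\varepsilon|^{2+\delta}\mid\mathbf X)$ is bounded for
some $\delta>0$.}
\item[(A4)] \textit{The fraction $n_N/N$ has a limit smaller than $1$.}
\item[(A5)] \textit{$J\asymp n_N^{1/4}\log n_N$, and the knot spacings are
uniformly of order $1/J$.}
\item[(A6)] \textit{$h\asymp n_N^{-1/5}$, and $K\not\equiv0$ is a
nonnegative even Lipschitz function that vanishes outside $[-1,1]$.}
\item[(A7)] \textit{All $\pi_i$ and $\pi_{ij}$ exceed a positive constant,
and $\max_{i\ne j}|\Delta_{ij}|=O(n_N^{-1})$.}
\item[(A8)] \textit{Uniformly over distinct $i,j,k,l$,}
\[
E_p(u_iu_ju_ku_l)=O(n_N^{-2}),\qquad E_p(u_i^2u_ju_k)=O(n_N^{-1}).
\]
\end{enumerate}

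\noindent\textbf{Remark 2.}
The positions of the knots are not specified in \citep{WW11}, whose proofs
invoke results of \citep{WY07} for equally spaced knots; (A5) covers that
choice. Otherwise each assumption is implied by its namesake in
\citep{WW11}. In particular, (A8) there contains a third condition and
asks for $O(n_N^{-2})$ in both of the bounds above. That excludes simple
random sampling (SRS) of half the population, for which
$E_p(u_i^2u_ju_k)=-1/(N-1)$. The present (A8) holds under SRS with
$n_N\asymp N$: multiply $\sum_iu_i=0$ by $u_1^2u_2$ and by $u_1u_2u_3$,
and take expectations.

\subsection{Asymptotic properties of the estimator}

Each theorem below holds with $\xi$-probability $1$, as $N\to\infty$.

\begin{theorem}
\label{THM:cons}
Suppose (A1)--(A7) hold. Then $\tS-t_y=O_p(N^{1/2})$, so $\tS$ is design
consistent. Moreover,
\begin{equation}
N^{-1}E_p(\tC-t_y)\to0 .
\label{EQ:ADU}
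\end{equation}
\end{theorem}

The main theorem concerns the estimator without the cap, studentized by
\[
\widehat V=\sum_{i,j\in s}\frac{\Delta_{ij}}{\pi_{ij}}\,
\frac{y_i-\hat m^*(\bx_i)}{\pi_i}\,\frac{y_j-\hat m^*(\bx_j)}{\pi_j}.
\]

\begin{theorem}
\label{THM:normal}
Suppose (A1)--(A8) hold. Then $P_p(\widehat V>0)\to1$ and
\[
\frac{\tS-t_y}{\widehat V^{1/2}}
=\frac{\tO-t_y}{\Var_p^{1/2}(\tO)}+o_p(1).
\]
In particular, if the ratio on the right converges in distribution to
$N(0,1)$, so does the ratio on the left.
\end{theorem}

The same argument gives the Godambe-Joshi bound.

\begin{theorem}
\label{THM:GJ}
Suppose (A1)--(A8) hold. Then
\begin{equation}
n_NE_\xi E_p\bigg(\frac{\tC-t_y}{N}\bigg)^2
=\frac{n_N}{N^2}\sum_i\sigma^2(\bx_i)\frac{1-\pi_i}{\pi_i}+o(1).
\label{EQ:GJ}
\end{equation}
\end{theorem}

In \citep{WW11}, (\ref{EQ:ADU}) and (\ref{EQ:GJ}) are asserted for $\tS$
itself. In that form they are false.

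\begin{proposition}
\label{PROP:cap}
Where $\tS$ is undefined, give it any value determined by the data and the
$\pi_i$. If $\tC$ is replaced by $\tS$, then (\ref{EQ:ADU}) can fail under
(A1)--(A7), and (\ref{EQ:GJ}) can fail under (A1)--(A8).
\end{proposition}

The cause is the instability of local linear fits in sparse windows,
analyzed in \citep{SG96}. The sample smoother in \citep{BO00} also carries
a small adjustment, to keep it well defined.

\section{Discussion}

The form of the smoother matters only in Lemma \ref{LEM:influence}. The
asymptotic results therefore extend to any linear additive smoother that
satisfies the two conclusions of that lemma. The expansion of the
estimated total needs inclusion probabilities of the first two orders
only. Assumption (A8) serves to estimate the variance and, in
Theorem \ref{THM:GJ}, to make exceptional samples rarer.

As in \citep{WW11}, the additive model is taken to be correct and the
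sampling fraction stays away from zero. The variable selection procedure
of that paper is not considered here.

\vspace{.5cm}
\noindent\textbf{Appendix}
\vspace{.2cm}

\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Assumptions (A1)--(A7) are in force, and claims are made for all large $N$
along $\xi$-almost every realization. Positive constants $c,C$ do not
depend on $N$ or on the sample. The Euclidean and Frobenius norms are
written $|\cdot|$, and $|v|_1=\sum_i|v_i|$. Since (A7) gives
$n_N\asymp N$,
\begin{equation}
Jh\to\infty,\qquad \frac{J\log N}{h\sqrt N}\to0 .
\label{EQ:rates}
\end{equation}
By the strong law $N^{-1}\sum_ie_i^2$ converges, whence
\begin{equation}
|e|^2=O(N),\qquad \max_{i\le N}|e_i|=o(\sqrt N).
\label{EQ:errors}
\end{equation}

We use the following case of \citep[Theorem 3.4]{P94}. If independent
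centered vectors $\zeta_i$ in a separable Hilbert space satisfy
$\|\zeta_i\|\le a$ and $\sum_iE\|\zeta_i\|^2\le a^2$, then
$P(\|\sum_i\zeta_i\|\ge ra)\le2(3/r)^r$ for $r>0$. Take $r=\log N$ and
apply the Borel-Cantelli lemma. For a triangular array whose $N$th row
consists of $N$ independent centered vectors, this gives
\begin{equation}
\|\zeta_i\|\le C\sqrt N,\ \ E\|\zeta_i\|^2\le C
\quad\Longrightarrow\quad
\Big\|\sum_i\zeta_i\Big\|=O(\sqrt N\log N)\ \text{ a.s.}
\label{EQ:Bennett}
\end{equation}

\vspace{.2cm}
\noindent\textbf{A.1. The Sampling Design}

\begin{lemma}
\label{LEM:design}
For real $a_i$, $E_p(\sum_ia_iu_i)^2\le C\sum_ia_i^2$. Under (A8), for
real $b_{ij}$, $\Var_p(\sum_{i,j}b_{ij}u_iu_j)\le C\sum_{i,j}b_{ij}^2$.
\end{lemma}

\noindent\textbf{Proof.}
The operator norm of a symmetric matrix is at most its largest absolute
row sum. By (A7) these sums are bounded for the covariance matrix of the
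$u_i$, which proves the first claim. They are also bounded for the
covariance matrix of $(u_iu_j)_{i<j}$ under (A8): a row has one entry of
size $O(1)$, at most $2N$ of size $O(N^{-1})$ from overlapping pairs, and
at most $N^2$ of size $O(N^{-2})$ from disjoint pairs. The terms with
$i=j$ fall under the first claim, because
$u_i^2=(\pi_i^{-1}-2)(u_i+1)+1$. \hfill$\square$

\vskip .1in
Let $\phi(\bx)$ be the vector formed by an $L^2(f)$-orthonormal basis of
$\mathcal G$, and let $\phi_i=\phi(\bx_i)$. Then
\begin{equation}
\sup_{\bx}|\phi(\bx)|^2\le CJ .
\label{EQ:phi}
\end{equation}
Indeed, split $g\in\mathcal G$ into a constant and univariate components
of integral zero. These are orthogonal for Lebesgue measure. A linear
function on an interval of length $l$ has squared maximum at most $4/l$
times the integral of its square. Hence
$\sup g^2\le CJ\int g^2\le CJ\int g^2f$, which is (\ref{EQ:phi}).

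Put $\bS=N^{-1}\sum_iw_i\phi_i\phi_i^\T$, and call a sample \emph{good} if
$|\bS-\bI|\le1/\log N$, and \emph{bad} otherwise. This does not involve
the errors. On a good sample,
\begin{equation}
\Big|\frac1N\sum_iw_ig^2(\bx_i)-\int g^2f\Big|\le\frac1{\log N}\int g^2f,
\qquad g\in\mathcal G .
\label{EQ:good}
\end{equation}

\begin{lemma}
\label{LEM:good}
The census is good, and $P_p(\mathrm{bad})=O(N^{-1/2}\log^4N)$. Under
(A8), $P_p(\mathrm{bad})=O(N^{-5/4}\log^7N)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\bS_U$ be the census matrix. Applying (\ref{EQ:Bennett}) to
$(\phi_i\phi_i^\T-\bI)/J$ gives
$|\bS_U-\bI|=O(JN^{-1/2}\log N)=o(1/\log N)$. A bad sample therefore has
\[
W:=|\bS-\bS_U|^2=N^{-2}\sum_{i,j}(\phi_i^\T\phi_j)^2u_iu_j>(2\log N)^{-2}.
\]
Lemma \ref{LEM:design}, applied to each entry of $\bS-\bS_U$, gives
$E_pW\le CN^{-2}\sum_i|\phi_i|^4\le CJ^2/N$. Under (A8) it also gives
\[
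\Var_pW\le CN^{-4}\sum_{i,j}(\phi_i^\T\phi_j)^4
\le CJ^2N^{-2}|\bS_U|^2\le CJ^3N^{-2}.
\]
Now use the inequalities of Markov and Chebyshev. \hfill$\square$

\vspace{.3cm}
\noindent\textbf{A.2. The Influence of One Observation}
\vspace{.2cm}

Let $H$ be the Hilbert space of additive functions
$g(\bx)=g(\mathbf 0)+\sum_\alpha g_\alpha(x_\alpha)$ with absolutely
continuous components and finite norm
\[
\|g\|_H^2=g(\mathbf 0)^2+\sum_{\alpha=1}^d\int_0^1g_\alpha'(t)^2\,dt .
\]
Note that $\sup|g|\le C\|g\|_H$. The next lemma is deterministic.

\begin{lemma}
\label{LEM:influence}
Uniformly over good samples, the census included,
\[
\|Av\|_H\le\frac{CJ}{Nh}|v|_1\quad\text{for all }v\in\mathbb R^N,
\qquad\text{and}\qquad \|Am-m\|_H\to0 .
\]
\end{lemma}

\noindent\textbf{Proof.}
\emph{The local linear weights.} Fix $\alpha$, and let $\mu$ put mass
$w_i/N$ at each $x_{i\alpha}$. The indicator of an interval
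$B\subset[0,1]$ lies between the squares of two trapezoidal splines that
differ from it on $O(1)$ knot intervals. So (\ref{EQ:good}) and
$1/J=o(h)$ give $\mu(B)\asymp h$ whenever the length of $B$ is of order
$h$.

With $\mathbf z_i=(1,(x_{i\alpha}-t)/h)^\T$ we have
$(L_\alpha v)(t)=\sum_i\ell_i(t)v_i$, where
\begin{align*}
\ell_i(t)&=N^{-1}w_iK_h(x_{i\alpha}-t)\,(1,0)\,\bM(t)^{-1}\mathbf z_i,\\
\bM(t)&=N^{-1}\sum_iw_iK_h(x_{i\alpha}-t)\,\mathbf z_i\mathbf z_i^\T .
\end{align*}
Choose an interval $B_0\subset(0,1)$ on which $K\ge c$. For each
$t\in[0,1]$, one of the intervals $t\pm hB_0$ lies in $[0,1]$. For a unit
vector $\theta$, the linear function $\theta_0+\theta_1(x-t)/h$ is bounded
away from zero throughout the first or the last third of that interval,
and each third has $\mu$-mass at least $ch$. Thus
$\theta^\T\bM(t)\theta\ge c$. The functions $z^kK(z)$, $k=0,1,2$, are
Lipschitz and vanish outside $[-1,1]$. Hence $\bM$ and the $\ell_i$ are
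Lipschitz, $|\bM'|\le Ch^{-2}\mu([t-h,t+h])\le C/h$, and
\[
|\ell_i(t)|,\ h|\ell_i'(t)|\le\frac{Cw_i}{Nh}\,1\{|x_{i\alpha}-t|\le h\}.
\]
Here and below, statements about derivatives hold for almost every $t$.
The right side sums over $i$ to at most $C$. Consequently
\begin{equation}
\|L_\alpha v\|_H\le\frac{C|v|_1}{Nh^2},\qquad
\|L_\alpha v\|_H\le\frac Ch\max_i|v_i| .
\label{EQ:L}
\end{equation}

\emph{Influence.} The spline fit to $v$ is
$\phi^\T\bS^{-1}N^{-1}\sum_iw_i\phi_iv_i$, which by (\ref{EQ:phi}) is
bounded by $CJ|v|_1/N$. Evaluating it at the origin and along the axes
gives the same bound for $b_0$ and each $q_\beta$. Taking $g=1$ in
(\ref{EQ:good}) gives $|\kappa-1|\le1/\log N$. Now (\ref{EQ:A}) and
(\ref{EQ:L}) yield
\[
\|Av\|_H\le C\Big(\frac1{h^2}+\frac Jh+J\Big)\frac{|v|_1}N
\le\frac{CJ}{Nh}|v|_1 .
\]

\emph{Bias.} Let $g=m(\mathbf 0)+\sum_\alpha g_\alpha\in\mathcal G$, where
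$g_\alpha$ interpolates $m_\alpha$ at the knots and endpoints. Then
$\sup|g_\alpha-m_\alpha|\le CJ^{-2}\le Ch^2$, and the bound just proved
gives $\|A(m-g)\|_H\le C/(Jh)\to0$. Since $g$ is its own spline fit,
\[
Ag-m=\sum_\alpha(L_\alpha g_\alpha-m_\alpha)-(d-1)(\kappa-1)m(\mathbf 0).
\]
The last term tends to zero. For the others, fix $t$ and let $\tau$ be the
tangent line to $m_\alpha$ at $t$. Then $L_\alpha\tau=\tau$ identically,
and $g_\alpha-\tau=O(h^2)$ within distance $h$ of $t$. So for the
derivatives of order $k=0,1$,
\[
(L_\alpha g_\alpha-m_\alpha)^{(k)}(t)
=\sum_i\ell_i^{(k)}(t)\,(g_\alpha-\tau)(x_{i\alpha})=O(h^{2-k}),
\]
and $\|L_\alpha g_\alpha-m_\alpha\|_H=O(h)$. \hfill$\square$

\begin{lemma}
\label{LEM:H}
Let $D=\|\hat m^*-m\|_H$ on good samples and $D=0$ on bad ones. Then
$\max_sE_\xi D^2\to0$, $E_pD^2\to0$ and $\|\tilde m^*-m\|_H\to0$.
\end{lemma}

\noindent\textbf{Proof.}
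Let $a_i(s)\in H$ be the image under $A$ of the $i$th unit vector if $s$
is good, and zero otherwise. By Lemma \ref{LEM:influence}, uniformly in
$s$,
\[
\|a_i(s)\|_H\le\frac{CJ}{Nh},\qquad
D\le o(1)+\Big\|\sum_ie_ia_i(s)\Big\|_H .
\]
The errors are uncorrelated, so $E_\xi D^2\le o(1)+CJ^2/(Nh^2)\to0$.

For the second claim, condition on the $\bx_i$ and view $a_i$ as a
nonrandom vector in the Hilbert space of $H$-valued functions of $s$, with
$\|a\|^2=E_p\|a(s)\|_H^2$. Put $\bar e_i=e_i1\{|e_i|\le\sqrt N\}$. Then
$|E_\xi\bar e_i|\le C/\sqrt N$, and by (\ref{EQ:errors}) eventually
$\bar e_i=e_i$ for all $i\le N$. Applying (\ref{EQ:Bennett}) to
$\zeta_i=(Nh/J)(\bar e_i-E_\xi\bar e_i)a_i$ gives
\[
\Big\|\sum_ie_ia_i\Big\|=O\Big(\frac{J\log N}{h\sqrt N}\Big),
\]
which tends to zero by (\ref{EQ:rates}). The third claim is the second for
the design that always takes the census. \hfill$\square$

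\vspace{.3cm}
\noindent\textbf{A.3. Proofs of Theorems \ref{THM:cons},
\ref{THM:normal} and \ref{THM:GJ}}
\vspace{.2cm}

By the definition of the estimator,
\begin{equation}
\tS-t_y=\sum_iu_ie_i+R,\qquad R=\sum_iu_i(m-\hat m^*)(\bx_i).
\label{EQ:decomp}
\end{equation}
Let $F_\alpha(t)=\sum_iu_i1\{x_{i\alpha}>t\}$. Every $g\in H$ satisfies
\[
\sum_iu_ig(\bx_i)=g(\mathbf 0)\sum_iu_i
+\sum_\alpha\int_0^1g_\alpha'(t)F_\alpha(t)\,dt .
\]
So on good samples the Cauchy-Schwarz inequality gives
\begin{equation}
|R|\le ZD,\qquad
Z^2=\Big(\sum_iu_i\Big)^2+\sum_\alpha\int_0^1F_\alpha(t)^2\,dt ,
\label{EQ:key}
\end{equation}
and $E_pZ^2\le CN$ by Lemma \ref{LEM:design}. By Lemmas \ref{LEM:good} and
\ref{LEM:H}, therefore,
\begin{equation}
R=o_p(\sqrt N).
\label{EQ:R}
\end{equation}

Let $R^\circ=\tC-t_y-\sum_iu_ie_i$. The remainder $R$ is the difference
between $\tS-\hat t_y$ and $-\sum_iu_im(\bx_i)$. The latter is $O(N)$ on
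every sample, so it lies in $[-N\log N,N\log N]$. Hence
\begin{equation}
|R^\circ|\le\min(|R|,2N\log N)\le ZD+2N\log N\cdot1\{\mathrm{bad}\}.
\label{EQ:Rcap}
\end{equation}

\vskip .1in
\noindent\textbf{Proof of Theorem \ref{THM:cons}.}
The sum $\sum_iu_ie_i$ has design mean zero and, by Lemma \ref{LEM:design}
and (\ref{EQ:errors}), design variance $O(N)$. The first claim follows
from (\ref{EQ:R}). The second follows from (\ref{EQ:Rcap}), since
\[
E_p|R^\circ|\le(E_pZ^2\,E_pD^2)^{1/2}+2N\log N\,P_p(\mathrm{bad})=o(N).
\tag*{$\square$}
\]

\vskip .1in
\noindent\textbf{Proof of Theorem \ref{THM:normal}.}
Let $\hat e=y-\hat m^*$ and $\tilde e=y-\tilde m^*$ be the residual
vectors. Lemmas \ref{LEM:good} and \ref{LEM:H} give
$|\hat e-e|=o_p(\sqrt N)$ and $|\tilde e-e|=o(\sqrt N)$. Since
$\tO-t_y=\sum_iu_i\tilde e_i$, Lemma \ref{LEM:design} and (\ref{EQ:R})
show that both numerators equal $\sum_iu_ie_i+o_p(\sqrt N)$, which is
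$O_p(\sqrt N)$.

The squared denominators are $\widehat Q(\hat e)$ and $Q(\tilde e)$, where
\[
\widehat Q(v)=\sum_{i,j}\frac{\Delta_{ij}}{\pi_{ij}}w_iw_jv_iv_j,\qquad
Q(v)=E_p\widehat Q(v)=\sum_{i,j}\frac{\Delta_{ij}}{\pi_i\pi_j}v_iv_j .
\]
It suffices to show that both equal $Q(e)+o_p(N)$ and that $Q(e)\ge cN$.

The matrices of the two forms have bounded absolute row sums, so
$Q(\tilde e)=Q(e)+o(N)$ and $\widehat Q(\hat e)=\widehat Q(e)+o_p(N)$.
Write $\widehat Q(e)=\sum_{i,j}b_{ij}(1+u_i)(1+u_j)$ with
$b_{ij}=\Delta_{ij}e_ie_j/\pi_{ij}$. The two parts of
Lemma \ref{LEM:design} and (\ref{EQ:errors}) give
\[
\Var_p\widehat Q(e)\le C\sum_i\Big(\sum_j|b_{ij}|\Big)^2
\le C|e|^2\max_je_j^2=o(N^2).
\]
Thus $\widehat Q(e)=Q(e)+o_p(N)$.

Finally, the off-diagonal part of $Q(e)$ has bounded second moment under
$E_\xi$, by (A7). It is therefore $o(N)$ almost surely, by Chebyshev's
inequality and the Borel-Cantelli lemma. By (A3) there is a constant $T$
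with $E_\xi\min(e_i^2,T)\ge c$ for all $i$. By (\ref{EQ:Bennett}), the
diagonal part is at least
\[
\sum_i(1-\pi_i)\min(e_i^2,T)\ge c(N-n_N)-O(\sqrt N\log N).
\]
Now (A4) gives $Q(e)\ge cN$. \hfill$\square$

\vskip .1in
\noindent\textbf{Proof of Theorem \ref{THM:GJ}.}
We have exactly
\[
E_\xi E_p\Big(\sum_iu_ie_i\Big)^2
=\sum_i\sigma^2(\bx_i)\frac{1-\pi_i}{\pi_i},
\]
and this is $O(N)$. As $Z$ does not involve the errors, (\ref{EQ:Rcap})
and Lemmas \ref{LEM:good} and \ref{LEM:H} give
\[
E_\xi E_p(R^\circ)^2
\le2E_pZ^2\max_sE_\xi D^2+8N^2\log^2N\,P_p(\mathrm{bad})=o(N).
\]
The cross term is $o(N)$ by the Cauchy-Schwarz inequality. \hfill$\square$

\vspace{.3cm}
\noindent\textbf{A.4. Proof of Proposition \ref{PROP:cap}}
\vspace{.2cm}

This example is not used in the proofs above. Take $d=1$, so that the
spline stage drops out and $\hat m^*=L_1y$. Let $X$ be uniform, let $Y$ be
standard normal and independent of $X$, and put $K(z)=(1-|z|)_+$ and
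$h=N^{-1/5}$. It is enough to consider even $N$, with all $\pi_i=1/2$.
The claims below about the $x_i$ hold with $\xi$-probability tending to
one.

The interval $[0,h^2]$ contains of the order of $N^{3/5}$ population
points. For $k$ uniform points in a unit interval, all gaps exceed $t$
with probability $\{1-(k-1)t\}_+^k$. So the closest pair in $[0,h^2]$,
relabeled $x_1<x_2$, has gap $\gamma\le N^{-3/2}$. Let $s^*$ consist of
these two units and of $N/2-2$ units spread evenly, by rank, over those in
$(3h/2,1]$. For both $s^*$ and its complement $s^{**}$, every window
$(t-h,t+h)$ with $t\in[0,1]$ contains at least two sampled points, so the
estimator is defined.

By the Cauchy-Binet formula, a weighted least squares line is a convex
combination of the lines through pairs of data points of positive weight.
For $s^*$, the weight of $y_2$ in the fit at $t$ is therefore
\[
\ell_2(t)=\omega(t)(t-x_1)/\gamma+O(1),\qquad 0\le\omega(t)\le1,
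\]
with $\omega(t)=1$ for $t\le h/2$. Also $\ell_2(t)=0$ for $t>3h/2$. The
coefficient of $y_2$ in $\tS(s^*)$ is $2-\sum_iu_i\ell_2(x_i)$. The units
in $[h/4,h/2]$ contribute at least $cNh^2/\gamma$ to it, those to the left
of $x_1$ at least $-CNh^4/\gamma$, and all others at least $-CN$. The
coefficient thus exceeds $cN^{21/10}$. Since $\tS(s^{**})$ does not
involve $y_2$, the variables
\[
\eta_1=\tS(s^*)-t_y,\qquad \eta_2=\tS(s^*)+\tS(s^{**})-2t_y
\]
are, given the $x_i$, centered normal with standard deviations at least
$cN^{21/10}$.

Now select each of $s^*$ and $s^{**}$ with probability $\rho$, and
otherwise use SRS of size $N/2$. This keeps $\pi_i=1/2$ and changes the
moments in (A7) and (A8) by $O(\rho)$.

For $\rho=N^{-1}$, (A7) holds. The normalized bias $N^{-1}E_p(\tS-t_y)$
equals $1-2\rho$ times its value under SRS, plus $\eta_2/N^2$. The last
term diverges in $\xi$-probability, so (\ref{EQ:ADU}) fails for $\tS$
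under at least one of the two designs.

For $\rho=N^{-2}$, (A8) holds too, while the left side of (\ref{EQ:GJ})
for $\tS$ is at least $\rho E_\xi\eta_1^2/(2N)\ge cN^{6/5}$. With
Bernoulli sampling in place of SRS, this design even satisfies the
stronger form of (A8) in \citep{WW11}. \hfill$\square$

\end{document}
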